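# A Universal Transform Likelihood Ratio Method for Rare Event Simulation with Light and Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct an explicit change of measure for the uniform random numbers that drive a GI/G/1 queue. It depends neither on the input distributions nor on the level, and it has no parameter to tune. For every stable queue whose inter-arrival and service times have a finite moment of some order above one, it gives an unbiased and *asymptotically optimal* estimator of the waiting time tail probability $\ell$. No regularity of the tails is assumed. The relative second moment is at most $\exp\{O(\sqrt{\ln(1/\ell)})\}$. We prove that no change of measure chosen without knowledge of the distributions can improve the order of this exponent, and that none is always asymptotically optimal if only the means are finite. Each run terminates, but its mean length is infinite, as it must be in this generality. Under a moment of order above two, a variant attains the same bound on variance times run length, up to the mean length of one zero-variance run. The upper bounds extend to multidimensional random walks with independent inputs and increasing target sets, under a drift condition.

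**Keywords.** Rare Events, Importance Sampling, Transform Likelihood Ratio, Heavy Tail Distributions, GI/G/1 Queue, Convex Minorant

## 1 Introduction

Long delays in queues and ruin in insurance portfolios are *rare events* of the same kind: a random walk reaches a set from which it is drifting away. Crude Monte Carlo needs about $1/\ell$ runs to estimate such a probability $\ell$. *Importance sampling* (IS) simulates under a *change of measure* and corrects the output by a *likelihood ratio* (LR). The known efficient changes of measure are built from the input distribution, and they differ greatly between light and heavy tails.

Under Cramér's condition the classical choice is Siegmund's exponential twist [16]. For heavy tails, the methods of Asmussen, Binswanger and Højgaard [2], Juneja and Shahabuddin [12] and Asmussen and Kroese [3] treat sums, and hence the M/G/1 queue. Blanchet and Glynn [7] obtained bounded relative error for the GI/G/1 queue, for a large class of sub-exponential distributions, by a state-dependent change of measure. Murthy, Juneja and Blanchet [14] achieved this without state dependence for regularly varying tails. The multidimensional theory is divided in the same way [8, 9]. All these methods use an asymptotic description of how the rare event occurs. Deo and Murthy [10] gave a black-box sampler for both light and heavy tails, for static models of fixed dimension under regular variation conditions.

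Kroese and Rubinstein [13] proposed a way to remove the division. Their *transform likelihood ratio* (TLR) method writes each input as a function of a uniform or exponential variable and changes the distribution of that variable instead. They put it forward as a universal tool and tested it on the GI/G/1 queue, where they left its complexity open. Later work [4, 6] showed that twisting every customer in the same way can fail badly for heavy-tailed queues. The underlying question remains: *is there one change of measure on the transformed variables that is efficient whatever the input distributions are?*

We use the efficiency criteria of [13]. An unbiased estimator $\widehat\ell$ is *asymptotically optimal* if $\ln\mathbb E\widehat\ell^{\,2}/\ln\ell^2\to1$ as $\ell\to0$. Throughout,
$$L=\ln(1/\ell).$$

The goal of this paper is to answer the question. We give a *universal TLR* (UTLR) method which satisfies
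$$\mathbb E\widehat\ell^{\,2}\le\ell^2\exp\{(2\sqrt2+o(1))\sqrt L\}\tag{1}$$
for every stable GI/G/1 queue whose inputs have a finite moment of order $1+\delta$, for some $\delta>0$. The sampler does not know $\delta$. To our knowledge, no explicit asymptotically optimal change of measure was available in this generality even when the distributions are known. The order $\sqrt L$ is best possible for a change of measure that ignores the distributions, and $\delta=0$ cannot be allowed. The runs behind (1) are finite but have infinite mean length. A second version has bounded mean run length and is analyzed under a moment of order $2+\delta$.

The method twists one statistic of the uniform sample, namely its cross-entropy as measured by the best fitting monotone model. The main step is to show that, apart from a negligible set, every path that reaches the target has cross-entropy at least $L-o(\sqrt L)$. The proof rearranges the given path into many others that also reach the target, so it needs no asymptotic formula for $\ell$.

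Several ingredients are borrowed. The monotone fit is Grenander's [11]. Turning a maximized likelihood into a sampling density is Shtarkov's idea from universal coding [15]. The decomposition of a convex minorant into faces goes back to Sparre Andersen [17]; see also [1]. Randomizing over blocks of time was used in [14], and we combine densities by the balance rule of Veach and Guibas [19].

Section 2 describes the twist, and Section 3 gives the UTLR method and its complexity. Section 4 applies it to queues and ruin problems. Section 5 states the lower bounds. The two longer proofs are in the appendices. The results are theoretical, and we report no experiments.

## 2 A Change of Measure via Convex Minorants and Cross Entropy

Let $\boldsymbol z=(z_1,\dots,z_m)$ have positive entries. Take the greatest convex minorant of the points $(i,z_1+\dots+z_i)$, $0\le i\le m$, and let $x_i$ be its slope on $[i-1,i]$. Then $0<x_1\le\dots\le x_m$ and
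$$x_1+\dots+x_i\le z_1+\dots+z_i,\qquad\text{with equality for } i=m.\tag{2}$$
Define
$$D(\boldsymbol z)=\sum_{i=1}^m\varphi(x_i),\qquad\varphi(x)=x-1-\ln x\ge0 .$$
Here $\varphi(x)$ is the Kullback–Leibler distance from the exponential distribution with mean $x$ to $\mathsf{Exp}(1)$.

Let $\boldsymbol Z$ have $m$ i.i.d. $\mathsf{Exp}(1)$ components. For $0<\lambda<1$, the *minorant twist* is the change of measure with density
$$\frac{\mathrm e^{(1-\lambda)D(\boldsymbol z)}}{\Psi_m(\lambda)},\qquad\Psi_m(\lambda)=\mathbb E\,\mathrm e^{(1-\lambda)D(\boldsymbol Z)},\tag{3}$$
relative to the law of $\boldsymbol Z$. The next result shows that the normalizing constant grows only slowly with $m$.

**Proposition 2.1** Put $\Phi(x)=\Gamma(x)\mathrm e^xx^{-x}$, $w_k=\Phi(\lambda k)/\Phi(k)$ and $\Psi_0=1$. Then
$$m\Psi_m=\sum_{k=1}^mw_k\Psi_{m-k},\tag{4}$$
and, for an absolute constant $C$,
$$\ln\Psi_m(\lambda)\le\lambda^{-1}+C\lambda^{-1/2}\ln(2m).\tag{5}$$

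*Proof.* Cut $\boldsymbol Z$ into consecutive segments with lengths $k_1,\dots,k_r$ and sums $T_1,\dots,T_r$. Up to a null set, these are the faces of the minorant exactly when the slopes $T_i/k_i$ increase and the partial sums of each segment stay above its chord. Exactly one cyclic rotation of a segment has the second property. Given the sums, that property therefore holds for all segments with probability $\prod_i k_i^{-1}$.

Symmetrizing over the order of the segments, we find for every symmetric function $f\ge0$ of the pairs (length, sum) of the faces that
$$\mathbb Ef=\sum_r\frac1{r!}\sum_{k_1+\dots+k_r=m}\frac{\mathbb E f\big((k_1,T_1),\dots,(k_r,T_r)\big)}{k_1\cdots k_r}.\tag{6}$$
On the right the $T_i\sim\mathsf{Gamma}(k_i,1)$ are independent. A face contributes $k\varphi(T/k)$ to $D$, and a gamma integral gives $\mathbb E\,\mathrm e^{(1-\lambda)k\varphi(T/k)}=w_k$. Hence
$$\sum_m\Psi_ms^m=\exp\Big(\sum_kw_ks^k/k\Big)$$
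as formal power series. This yields (4), and also $\ln\Psi_m\le\sum_{k\le m}w_k/k$.

We have $\Phi(x)=1/x+O(\ln(1/x))$ as $x\to0$ and $\Phi(x)=O(x^{-1/2})$ as $x\to\infty$. Thus $\Phi(x)\le1/x+Cx^{-1/2}$ for all $x>0$. Stirling's formula gives $\Phi(k)\ge\sqrt{2\pi/k}$, so that
$$\frac{w_k}k\le\frac1\lambda\,\frac{k^{k-1}\mathrm e^{-k}}{k!}+\frac{C}{k\sqrt\lambda}.$$
The numbers $k^{k-1}\mathrm e^{-k}/k!$ form the Borel distribution and sum to one. This proves (5). ∎

**Algorithm 2.1 (Sampling from the minorant twist)**

1. *Set $r=m$. While $r>0$, draw a length $k\le r$ with probability $w_k\Psi_{r-k}/(r\Psi_r)$ and subtract it from $r$.*
2. *For each length $k$, draw $T$ from the gamma distribution with shape $\lambda k$ and rate $\lambda$. Split $T$ into $k$ parts at $k-1$ uniform points.*
3. *Rotate each segment so that its partial sums stay above its chord.*
4. *Concatenate the segments in increasing order of $T/k$.*

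The algorithm is justified by (6). The twist turns the density $T^{k-1}\mathrm e^{-T}$ into a multiple of $T^{\lambda k-1}\mathrm e^{-\lambda T}$, and it leaves the law within each face unchanged. Step 1 gives the lengths the required weights because the sum of $\prod_i(k_i+k_{i+1}+\cdots)^{-1}$ over all permutations of the lengths is $\prod_ik_i^{-1}$.

**Remark 2.1** For $m=1$ the twisted density behaves like $z^{\lambda-1}$ near zero, as does the Beta change of measure in [13]. For larger $m$, short faces produce a few extreme values and long faces shift many values together. These are the typical heavy-tail and light-tail behaviors.

## 3 The Universal TLR Method

Let $U_{tc}$, $t\ge1$, $1\le c\le d$, be i.i.d. uniform on $(0,1)$ under $\mathbb P$. A *model* is a list of non-increasing integrable functions $h_1,\dots,h_d$ on $(0,1)$. Put
$$\boldsymbol X_t=(h_1(U_{t1}),\dots,h_d(U_{td})),\qquad\boldsymbol S_t=\boldsymbol X_1+\dots+\boldsymbol X_t,\qquad\boldsymbol\mu=\mathbb E\boldsymbol X_1 .$$
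By inversion, any $d$ independent inputs with finite means can be written in this way. We wish to estimate
$$\ell=\mathbb P(\tau<\infty),\qquad\tau=\inf\{t\ge1:\boldsymbol S_t\in K\}.$$

For $\beta>0$, call a Borel set $K\subset\mathbb R^d$ *$\beta$-admissible* if it is increasing in the coordinatewise order, $\boldsymbol 0\notin K$, and
$$K-r(\boldsymbol\mu+\beta\boldsymbol 1)\subset K\qquad\text{for all }r\ge0.\tag{7}$$
Condition (7) says that the drift leads away from $K$, with margin $\beta$.

### The change of measure

Add independent variables $G_{nc}\sim\mathsf{Gamma}(n+1,1)$, $n\ge1$, to the probability space. Fix $n$ and $c$. Let $U_{(1)}<\dots<U_{(n)}$ be the ordered values of $U_{1c},\dots,U_{nc}$, with $U_{(0)}=0$ and $U_{(n+1)}=1$. The scaled spacings
$$Z^{n,c}_i=G_{nc}\,(U_{(i)}-U_{(i-1)}),\qquad1\le i\le n+1,\tag{8}$$
are i.i.d. $\mathsf{Exp}(1)$ and independent of the ranks. Conversely, normalizing their partial sums and permuting at random recovers the uniforms. This is our transformation step.

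For $j\ge1$ put $\lambda_j=\mathrm e^{-\sqrt j}$. With $m=\min(n+1,2^j)$, define
$$D_{j,n}=\sum_{c=1}^dD(Z_1^{n,c},\dots,Z_m^{n,c}),\qquad R_{j,n}=\frac{\mathrm e^{(1-\lambda_j)D_{j,n}}}{\Psi_m(\lambda_j)^d}.$$
Let $\mathbb Q_{j,n}$ have density $R_{j,n}$ relative to $\mathbb P$. To sample from it, generate the first $m$ spacings of each input by Algorithm 2.1. The other spacings, the ranks, the later uniforms and the other gamma variables keep their nominal laws.

The horizon $n$ is taken from the grid
$$\mathcal N_j=\{a2^e:\ a,e\text{ integers},\ 1\le a<2^j,\ e\ge0\}.$$
Write $\lceil t\rceil_j$ for the least grid point that is at least $t$. For positive integers $t$,
$$\lceil t\rceil_j=t\quad\text{if }t\le2^j,\qquad\text{and}\qquad\lceil t\rceil_j\le(1+2^{1-j})t\quad\text{always}.\tag{9}$$
For $\alpha\in\{0,1\}$, define probabilities
$$\pi_{j,n}\propto4^{-j}n^{-\alpha}(1+\ln n)^{-2},\qquad j\ge1,\ n\in\mathcal N_j .$$
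These weights are summable, since $\mathcal N_j$ has at most $2^{j-1}$ points in each interval $[2^e,2^{e+1})$. The two values of $\alpha$ give the two versions of the method.

**Algorithm 3.1 (One run of the UTLR method)**

1. *Draw $(J,N)$ from $\pi$. Generate the uniforms up to time $N$ under $\mathbb Q_{J,N}$.*
2. *Run the model for $N$ steps. Return $\widehat\ell=0$ unless $\tau\le N$ and $\lceil\tau\rceil_J=N$.*
3. *Put $j_{\max}=\big\lceil\ln^2\big(\mathrm e+\sum_{t\le\tau}\sum_c\ln(1/U_{tc})\big)\big\rceil$. Return $\widehat\ell=0$ if $J>j_{\max}$.*
4. *Otherwise return $\widehat\ell=1/R$, where*
$$R=\sum_{j\le j_{\max}}\pi_{j,\lceil\tau\rceil_j}\,R_{j,\lceil\tau\rceil_j}.$$

Step 4 may need further nominal gamma variables and uniforms, up to time $2\tau$. Each term of $R$ requires one sort and one convex minorant per input. The constants $\Psi_m(\lambda_j)$ can be tabulated from (4). The model enters only through the value of $\tau$.

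Let $\mathbb Q$ be the law of the whole experiment. Summing over $(J,N)$ shows that for $p\ge1$ and every function $f\ge0$ of the uniforms,
$$\mathbb E_{\mathbb Q}\big[\widehat\ell^{\,p}f\big]=\mathbb E\big[R^{1-p}f;\ \tau<\infty\big].\tag{10}$$
In particular $\widehat\ell$ is unbiased.

### Complexity

**Theorem 3.1** Fix a model and $\beta>0$, and let $K$ range over the $\beta$-admissible sets with $\ell>0$. The terms $o(1)$ below tend to zero as $\ell\to0$, uniformly in $K$. They may depend on the model, $\beta$ and $p$.

(a) Suppose that $\mathbb E|\boldsymbol X_1|^{1+\delta}<\infty$ for some $\delta>0$, and take $\alpha=0$. Then for every $p>1$,
$$\mathbb E_{\mathbb Q}\widehat\ell^{\,p}\le\ell^p\exp\big\{(p-1)(2+o(1))\sqrt{dL}\big\}.$$
In particular $\widehat\ell$ is asymptotically optimal.

(b) Suppose that $\mathbb E|\boldsymbol X_1|^{2+\delta}<\infty$ for some $\delta>0$, and take $\alpha=1$. Then $\mathbb E_{\mathbb Q}N$ is a finite absolute constant, and
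$$\mathbb E_{\mathbb Q}\widehat\ell^{\,2}\le\ell^2\;\mathbb E[\tau\mid\tau<\infty]\,\exp\big\{(2+o(1))\sqrt{dL}\big\}.$$

The theorem rests on the following pathwise bound, proved in Appendix A. From now on $C$ denotes constants that do not depend on $K$, and we take $\delta\le1$.

**Proposition 3.1** Assume the moment condition in (a), and let $K$ be $\beta$-admissible with $\ell>0$. Put
$$j=\big\lceil\tfrac14\ln^2(L/d)\big\rceil,\qquad T=\exp(L^{3/2}).\tag{11}$$
If $L$ exceeds a constant depending only on the model and $\beta$, there is an event $\mathcal E$ with $\mathbb P(\mathcal E)\le3dT\mathrm e^{-L^2}$ such that
$$D_{j,\lceil\tau\rceil_j}\ge L-CL^{1/3}\ln^4L\qquad\text{on }\{\tau\le T\}\setminus\mathcal E.$$

*Proof of Theorem 3.1.* Take $j$ from (11). Then $\lambda=\lambda_j=(1+o(1))\sqrt{d/L}$.

Consider a path with $\tau<\infty$. Every path whose uniforms up to that time are smaller also reaches $K$. Hence $\ell\ge\prod_{t\le\tau}\prod_cU_{tc}$, which gives $j\le j_{\max}$. Keeping only the $j$-th term of $R$ and using (5) and (9), we obtain
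$$1/R\le\mathrm e^{(1+o(1))\sqrt{dL}}\;\tau^\alpha(1+\ln\tau)^2\;\exp\{-(1-\lambda)D_{j,\lceil\tau\rceil_j}\}.\tag{12}$$
Since $\lambda L=(1+o(1))\sqrt{dL}$, Proposition 3.1 gives
$$1/R\le\tau^\alpha\,\ell\,\mathrm e^{(2+o(1))\sqrt{dL}}\qquad\text{on }\{\tau\le T\}\setminus\mathcal E.$$
The contribution of this event to (10) therefore satisfies the stated bounds.

It remains to treat the other paths. If $\boldsymbol S_s\in K$ and $\boldsymbol S_s\le s(\boldsymbol\mu+\beta\boldsymbol1)$, then monotonicity and (7) give $\boldsymbol0\in K$, which is excluded. Doob's inequality for the reversed martingale $\boldsymbol S_s/s$ thus gives, for $q>1$,
$$\mathbb P(t\le\tau<\infty)\le\beta^{-q}\sum_c\mathbb E|S_{tc}/t-\mu_c|^q .$$
For a centered sum of $t$ i.i.d. terms with finite $q$-th moment, the $q$-th absolute moment is $O(t)$ if $q\le2$ [5]. It is $O(t^{q/2})$ if $q>2$, by the Marcinkiewicz–Zygmund inequality. In both (a) and (b) it follows that
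$$\mathbb P(t\le\tau<\infty)\le Ct^{-\alpha-\delta/2}.$$
Take $p=2$ in case (b). Summing over dyadic ranges of $t>T$, and using the bound on $\mathbb P(\mathcal E)$ for $\tau\le T$, we get
$$\mathbb E\Big[\big(\tau^\alpha(1+\ln\tau)^2\big)^{p-1};\ \{T<\tau<\infty\}\cup(\mathcal E\cap\{\tau\le T\})\Big]\le\exp(-L^{3/2}/C).$$
By (12) and $D\ge0$, these paths contribute $o(\ell^p)$ to (10).

Finally, for $\alpha=1$ the sum $\sum n\pi_{j,n}$ converges, because its terms are proportional to the weights for $\alpha=0$. ∎

**Remark 3.1 (Run length)** In (a) the horizon $N$ is finite but has infinite mean. No estimator that simulates the path up to $\tau$ can avoid this for all the models covered. Indeed, if it satisfies (10) for $p=1$, the Cauchy–Schwarz inequality gives
$$\big(\mathbb E[\sqrt\tau;\ \tau<\infty]\big)^2\le\mathbb E_{\mathbb Q}\widehat\ell^{\,2}\;\mathbb E_{\mathbb Q}N .$$
For a stable queue with Pareto service times of index $a$, one large service time shows that $\mathbb P(\tau=t)\ge t^{-a}/C$ for large $t$. The left side is then infinite for $a\le3/2$. This threshold also appears in [14].

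In (b) the extra factor $\mathbb E[\tau\mid\tau<\infty]$ is the mean length of one run under the zero-variance change of measure. A fixed relative accuracy thus costs as many simulated steps as $\mathrm e^{O(\sqrt L)}$ such ideal runs.

## 4 Stationary waiting time of the GI/G/1 queue

Let the service times $B_t$ and inter-arrival times $A_t$ be independent i.i.d. sequences with distribution functions $F_B$ and $F_A$. Assume $\mathbb EB<\mathbb EA<\infty$ and $\mathbb P(B>A)>0$. The stationary waiting time $W$ is distributed as the maximum of the random walk with steps $B_t-A_t$. For $\gamma>0$ take
$$h_1(u)=F_B^{-1}(1-u),\qquad h_2(u)=-F_A^{-1}(u),\qquad K=\{s_1+s_2\ge\gamma\}.$$
This set is $\beta$-admissible with $\beta=(\mathbb EA-\mathbb EB)/2$, and $\ell=\mathbb P(W\ge\gamma)$. Theorem 3.1 with $d=2$ gives the following.

**Corollary 4.1** If $\mathbb EA^{1+\delta}+\mathbb EB^{1+\delta}<\infty$ for some $\delta>0$, then Algorithm 3.1 with $\alpha=0$ is unbiased for $\mathbb P(W\ge\gamma)$ and satisfies (1) as $\gamma\to\infty$.

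The corollary covers Weibull inputs of every shape, log-normal inputs and Pareto inputs with finite mean. It also covers exponentially bounded tails for which Cramér's equation has no root, and tails that are neither light nor sub-exponential. Part (a) of the theorem with $p=4$ controls the moment that governs the sample variance, which was reported in [13] to be hard to estimate with heavy tails.

**Example 4.1 (Fork–join queue)** Each arrival sends one task to each of $q$ stable servers with independent service times. Use inputs $1,\dots,q$ for the services and input $q+1$ for minus the inter-arrival time. The event that the largest stationary waiting time is at least $\gamma$ corresponds to
$$K=\{\max_{c\le q}(s_c+s_{q+1})\ge\gamma\}.$$
Under its moment conditions Theorem 3.1 applies with $d=q+1$. Some servers may have light tails and others heavy tails.

**Example 4.2 (Multidimensional ruin)** Let $M$ be a non-negative matrix such that every component of $M\boldsymbol\mu$ is negative. Let $K'$ be any increasing Borel set not containing the origin. Then $\{\boldsymbol s:M\boldsymbol s\in K'\}$ is $\beta$-admissible whenever $M(\boldsymbol\mu+\beta\boldsymbol1)\le\boldsymbol0$. Theorem 3.1 therefore applies to the probability that $M\boldsymbol S_t$ ever enters $K'$, uniformly in $K'$. Neither convexity nor a dominating point is needed.

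## 5 The price of universality

Where they apply, the specialized methods [7, 14, 16] have bounded relative error, which is better than (1). We now show that the difference is due to their knowledge of the model.

A *model-free sampler* is any family $(\mathbb Q_\gamma)$ of laws for the uniforms, possibly together with auxiliary variables. It may depend on the level but not on the input distributions. An *LR estimator* is a random variable $\widehat\ell\ge0$ such that
$$\mathbb E_{\mathbb Q_\gamma}[\widehat\ell;\ \mathcal B]=\mathbb P(\mathcal B)$$
for every event $\mathcal B\subset\{\tau<\infty\}$ determined by the uniforms up to time $\tau$. The estimator may depend on the model in any way. This includes the usual stopped likelihood ratio and, by (10), Algorithm 3.1.

**Theorem 5.1** Let a model-free sampler be given.

(a) There are a stable D/G/1 queue whose service time has finite moments of all orders, and levels $\gamma_r\to\infty$, at which every LR estimator satisfies
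$$\mathbb E_{\mathbb Q_{\gamma_r}}\widehat\ell^{\,2}\ge\ell^2\exp\{\sqrt L/12\}.$$

(b) There are a stable D/G/1 queue and levels $\gamma_r\to\infty$ at which every LR estimator satisfies
$$\mathbb E_{\mathbb Q_{\gamma_r}}\widehat\ell^{\,2}\ge\ell/2000 .$$

The proof is in Appendix B. By (a), the order $\sqrt L$ in (1) is optimal, although we do not determine the best constant. In particular, no model-free sampler has a relative error polynomial in $L$ for all these queues. By (b), if only the means are finite, then every model-free sampler is sometimes within a constant factor of crude Monte Carlo.

## A The cross-entropy of a path that reaches the target

### A resampling lemma

**Lemma A.1** Let $x_1,\dots,x_k,G>0$ and $H\ge1$, with $\sum_i\varphi(x_i)\le H$. Let $u_1,\dots,u_k\in(0,1)$ satisfy $u_i\ge(x_1+\dots+x_i)/G$. For every non-increasing $h$, the set
$$\Big\{\boldsymbol u'\in(0,u_k]^k:\ \sum_ih(u_i')\ge\sum_ih(u_i)\Big\}$$
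has volume at least
$$(k/G)^k\,x_1\cdots x_k\,\exp\{-CH^{1/3}\ln^2(2kH)\},$$
where $C$ is an absolute constant.

*Proof.* Put $a_i=\ln x_i$ and $v_i=h(u_i)$. Lay consecutive intervals of lengths $x_1/G,\dots,x_k/G$ starting from zero. On the $i$-th interval $h\ge v_i$. The volume is therefore at least
$$G^{-k}\sum_\sigma\prod_ix_{\sigma(i)},\tag{13}$$
where the sum is over all maps $\sigma$ of $\{1,\dots,k\}$ into itself with $\sum_iv_{\sigma(i)}\ge\sum_iv_i$.

*Step 1: blocks.* For a set $P$ of indices, let $k_P$ be its size and $\omega_P$ the range of the $a_i$ on it. We partition the indices into $\nu=O(H^{1/3}\ln(2kH))$ non-empty blocks with
$$\omega_P\sqrt{k_P}\le3H^{1/3}.\tag{14}$$
We use the inequality $\varphi(\mathrm e^a)\ge\min(a^2,|a|)/3$.

At most $3H^{1/3}$ indices have $|a_i|>H^{2/3}$, and these become singletons. The indices with $|a_i|\le k^{-1/2}$ form one block. Divide the others, by the sign of $a_i$ and by dyadic ranges $\theta<|a_i|\le2\theta$ with $k^{-1/2}\le\theta<H^{2/3}$, into $O(\ln(2kH))$ classes.

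A class of size $q$ satisfies $q\theta^2\le3H\max(1,\theta)\le3H^{5/3}$. Put $g=\lceil H^{1/3}\rceil$ and cut the range of the class into $g$ intervals of length $\theta/g$. Within each interval, form groups of $\lceil q/g\rceil$ indices and at most one smaller group. This gives at most $2g$ blocks. If $q\le g$ they are singletons. Otherwise $\omega_P^2k_P\le2q\theta^2/g^3\le6H^{2/3}$. This proves (14).

*Step 2: rotations.* Choose $\sigma$ uniformly among the maps that send each block into itself. Identify each block $P$ with the integers modulo $k_P$. For each shift $r$ modulo $k_P$, define
$$Y_P(r)=\sum_{i\in P}(a_{\sigma(i)+r}-a_i),\qquad V_P(r)=\sum_{i\in P}(v_{\sigma(i)+r}-v_i).$$
For every $\sigma$, the points $(Y_P(r),V_P(r))$ average to $(0,0)$ over $r$.

For fixed $r$, the variable $Y_P(r)$ is a centered sum of $k_P$ independent terms, each of range $\omega_P$. Put $y=3H^{1/3}\sqrt{\ln4k}$. Hoeffding's inequality and (14) give $\mathbb P(|Y_P(r)|>y)\le2(4k)^{-2}$. There are $k$ pairs $(P,r)$. So at least half of the maps satisfy $|Y_P(r)|\le y$ for all pairs, and this set of maps is invariant under blockwise shifts.

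Fix such a map. The Shapley–Folkman lemma [18] states that a point in the sum of the convex hulls of finitely many planar sets is a sum of points of those hulls, all but at most two of which lie in the sets themselves. Apply it to the origin and the sets $\{(Y_P(r),V_P(r))\}_r$. In each exceptional block, replace the chosen point by one that maximizes $V_P(r)$. We obtain shifts $r_P$ with
$$\sum_PV_P(r_P)\ge0,\qquad\sum_PY_P(r_P)\ge-4y .$$
Each orbit of the shifts has $\prod_Pk_P$ elements. Hence at least $\frac12\prod_Pk_P^{k_P-1}$ block-preserving maps occur in (13) with weight at least $\mathrm e^{-4y}\prod_ix_i$.

*Step 3: counting.* There are $k!/\prod_Pk_P!$ ways to decide which $k_P$ arguments are sent into each block $P$, and each gives the same count. Since $k!\ge(k/\mathrm e)^k$ and $k_P!\le\mathrm e\sqrt{k_P}\,(k_P/\mathrm e)^{k_P}$, expression (13) is at least
$$\tfrac12\,\mathrm e^{-4y}\,(\mathrm ek^{3/2})^{-\nu}\,(k/G)^k\prod_ix_i .$$
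This is the required bound. ∎

### Proof of Proposition 3.1

Put $m=2^j$ and $\eta=L^{-2}$. Then $\ln m=O(\ln^2L)$, while $m$ grows faster than every power of $L$.

Fix a path with $\tau=t\le T$, and put $n=\lceil t\rceil_j$. Write $D_{j,n}=\sum_cD_c$, with one term for each input. We may assume that every $D_c\le L$, since otherwise there is nothing to prove. Let $\boldsymbol S'$ be a fresh walk with the nominal law. It suffices to show that $\boldsymbol S'$ reaches $K$ with probability at least
$$\exp\Big\{-\sum_cD_c-CL^{1/3}\ln^4L\Big\},\tag{15}$$
because that probability equals $\mathrm e^{-L}$.

When we work with input $c$, we write $G=G_{nc}$ and let $x_i$ be the slopes that define $D_c$. By (2) and (8),
$$U_{(i)}\ge(x_1+\dots+x_i)/G.$$
So Lemma A.1 applies with $u_i=U_{(i)}$ and $H=L$, for any $k\le\min(n,m)$. Its exponential factor is at least $\mathrm e^{-\Delta}$, where $\Delta=CL^{1/3}\ln^4L$.

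**Short paths: $t<m$.** Here $n=t$ and all $n+1$ spacings are used, so $x_1+\dots+x_{n+1}=G$. Using $\mathrm e^{s-1}\ge s$,
$$\prod_{i\le n+1}x_i=\mathrm e^{G-(n+1)-D_c}\ge\Big(\frac G{n+1}\Big)^{n+1}\mathrm e^{-D_c}.$$
Also $x_{n+1}\le G$. Lemma A.1 with $k=n$ now gives
$$\mathbb P(S'_{nc}\ge S_{nc})\ge\frac{n^n}{(n+1)^{n+1}}\,\mathrm e^{-D_c-\Delta}\ge\frac{\mathrm e^{-D_c-\Delta}}{\mathrm em}.$$
The inputs are independent and $K$ is increasing, so (15) follows.

**Long paths: $m\le t\le T$.** A loss of a power of $t$ is no longer affordable. We therefore reproduce only the extreme values, and we do so in slightly less time. The drift saved pays for the fluctuations of all the other values.

Put $t'=\lfloor(1-2\eta/\beta)t\rfloor$. We will show that, outside an exceptional event, for each $c$,
$$\mathbb P\big(S'_{t'c}-t'\mu_c\ge S_{tc}-t\mu_c-2\eta t\big)\ge\frac{\mathrm e^{-D_c-\Delta}}{CL}.\tag{16}$$
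Since $(t-t')\beta\ge2\eta t$, these $d$ independent events together imply
$$\boldsymbol S'_{t'}\ge\boldsymbol S_t-(t-t')(\boldsymbol\mu+\beta\boldsymbol1).$$
The right side lies in $K$ by (7), so (16) gives (15).

Statement (16) is unchanged if a constant is added to $h=h_c$. We may thus assume $h(1/2)=0$, so that $h\ge0$ on $(0,1/n]$. Call a uniform *extreme* if it is at most $1/n$. Let $k$ be the number of extreme values among $U_{1c},\dots,U_{nc}$, and let $V$ be the sum of $h$ over them.

Let $\mathcal E$ be the event that, for some $c$ and some integer $t\in[m,T]$, with $n=\lceil t\rceil_j$, one of the following fails:
$$k\le L^2,\qquad G\le(1+\eta)n,\qquad\sum_{i\le t}h(U_{ic})I_{\{U_{ic}>1/n\}}\le t\mu_c+\eta t .\tag{17}$$

For large $L$, each condition fails with probability at most $\mathrm e^{-L^2}$. For the first, use $\mathbb P(k\ge i)\le1/i!$. For the second, Chernoff's bound gives $\exp(-\eta^2n/C)$. For the third, put
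$$\theta=\big(n(1+\mathbb E|h(U)|^{1+\delta})\big)^{-1/(1+\delta)}.$$
Monotonicity gives $h(1/n)^{1+\delta}\le n\,\mathbb E|h(U)|^{1+\delta}$, so each summand $\xi$ in (17) satisfies $\theta\xi\le1$. Also $\mathbb E\xi\le\mu_c$. The inequality $\mathrm e^s\le1+s+|s|^{1+\delta}$, valid for $s\le1$, gives $\mathbb E\mathrm e^{\theta\xi}\le\exp(\theta\mu_c+1/n)$. The failure probability is therefore at most $\exp(1-\theta\eta t)$. Here $\theta\eta t\ge\eta\,m^{\delta/(1+\delta)}/C$, which exceeds every power of $L$. A union bound gives $\mathbb P(\mathcal E)\le3dT\mathrm e^{-L^2}$.

Outside $\mathcal E$ the given path satisfies $S_{tc}-t\mu_c\le V+\eta t$. The event in (16) thus occurs if the first $t'$ fresh uniforms of input $c$ have the following two properties.

1. Exactly $k$ of them are extreme, and the sum of $h$ over these is at least $V$.
2. The sum of $h$ over the other $t'-k$ is at least $t'\mu_c-\eta t$.

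Fix the positions of the extreme values. The other $t'-k$ uniforms are all non-extreme with probability at least $(1-1/n)^n\ge1/4$. Since $k|\mu_c|\le\eta t/2$, the moment bound of [5] shows that their sum violates the second property with probability at most $Ct(\eta t)^{-1-\delta}$. This tends to zero uniformly in $t\ge m$. So these uniforms meet both requirements with probability at least $1/8$, which proves (16) if $k=0$.

If $k\ge1$, apply Lemma A.1 to the extreme values, noting that $U_{(k)}\le1/n$. Summing over their positions, the probability in (16) is at least
$$\frac18\binom{t'}k\Big(\frac kG\Big)^k\mathrm e^{-\Delta}\prod_{i\le k}x_i\ \ge\ \frac{\mathrm e^{-\Delta}}{8\mathrm e\sqrt k}\Big(\frac{t'-k}G\Big)^k\prod_{i\le k}(\mathrm ex_i).$$
By (9) and (17), $(t'-k)/G\ge1-C\eta$ and $k\eta\le1$. The middle factor is therefore bounded below by a positive constant. Finally, $\mathrm ex\ge\mathrm e^{-\varphi(x)}$ and $\varphi\ge0$, so the last product is at least $\mathrm e^{-D_c}$. As $\sqrt k\le L$, this proves (16). ∎

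## B Proof of the lower bounds

The inter-arrival time is $1$ and the service times are $g(U_t)$. We build $g=\lim g_r$ in stages, with $g_0=0$ and $g_r=\max(g_{r-1},f_r)$. Each $f_r$ is bounded, non-negative and non-increasing, and its mean can be made as small as we wish. We always require $\sum_r\mathbb Ef_r(U)\le1/10$, so the queue is stable.

For i.i.d. $\zeta_t\ge0$, Doob's inequality shows that some running average exceeds $1/10$ with probability at most $10\,\mathbb E\zeta_1$. Hence, for each $r$,
$$\ell\le\mathbb P\Big(\sup_t\sum_{i\le t}\big(g_r(U_i)-0.9\big)\ge\gamma\Big)+10\,\mathbb E(g-g_r)(U).\tag{18}$$
For any event $\mathcal B$ as in Section 5, the Cauchy–Schwarz inequality gives
$$\mathbb E_{\mathbb Q_\gamma}\widehat\ell^{\,2}\ge\mathbb P(\mathcal B)^2/\mathbb Q_\gamma(\mathcal B).\tag{19}$$
At each stage we offer many choices of $f_r$ whose relevant events are disjoint, and take one that the sampler neglects.

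### Part (a)

*Construction.* At stage $r$, fix an integer $b\ge\max(100,\sup g_{r-1})$. Let $k\ge r$ be large, $n=2kb$ and $M=1024$. For $\sigma\in\{0,\dots,M-1\}^k$ put
$$a_i=2k+Mi+\sigma_i,\qquad f_\sigma(u)=b\max\{a_i:u\le\mathrm e^{-a_i}/n\},$$
with $\max\emptyset=0$. The *cells* of $\sigma$ are the intervals $(\mathrm e^{-a_i-1}/n,\ \mathrm e^{-a_i}/n]$.

Let $\mathcal C_\sigma$ be the event that at least $k$ of $U_1,\dots,U_n$ are at most $1/n$, and that the first $k$ of these fall one in each cell. These events are disjoint. At least $M^k/(Mk)$ vectors $\sigma$ share one value of $a=\sum_ia_i$, and $a=514k^2+O(k)$. Put $\gamma=\gamma_r=b(a-2k)$. Among those vectors choose one with
$$\mathbb Q_\gamma(\mathcal C_\sigma)\le Mk\,M^{-k},\tag{20}$$
and set $f_r=f_\sigma$.

This function is $O(bk)$ and vanishes outside $(0,\mathrm e^{-2k})$. By taking $k$ large we can ensure $\|f_r\|_{L^r}\le2^{-r}/10$, so that $g(U)$ has finite moments of all orders. We also choose the later stages so that they vanish on and above the present cells, and so that $10\,\mathbb E(g-g_r)(U)\le\mathrm e^{2k-a}$.

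*An upper bound for $\ell$.* Since $\mathrm e^s\le1+2s$ on $[0,1]$,
$$\mathbb E\,\mathrm e^{g_r(U)/b}\le1+\frac{0.2}b+\frac kn\le\mathrm e^{0.9/b}.$$
By the exponential supermartingale inequality, the walk with steps $g_r(U_i)-0.9$ reaches a height $z>0$ with probability at most $\mathrm e^{-z/b}$. So (18) gives
$$\ell\le2\mathrm e^{2k-a}.\tag{21}$$

*A neglected event.* Consider the event that exactly $k$ of $U_1,\dots,U_n$ are at most $1/n$, with one in each cell. Its probability is
$$\frac{n!}{(n-k)!\,n^k}\,(1-\mathrm e^{-1})^k\,\mathrm e^{-a}\,(1-1/n)^{n-k}\ge\tfrac14\mathrm e^{-0.47k-a},$$
where we used $k/n\le1/200$. On this event the walk is at height at least $ba-n=\gamma$ at time $n$.

Before the last of the $k$ special steps, the special steps contribute at most $b(a-a_1)\le\gamma-b$. Given the special positions, the other steps are i.i.d. and stochastically smaller than $g_r(U)-0.9$. Their partial sums stay below $b$ with probability at least $1-\mathrm e^{-1}$, and then $\tau$ does not precede the last special step.

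Let $\mathcal B$ be the event that $\tau\le n$ and exactly $k$ of $U_1,\dots,U_\tau$ are at most $1/n$, with one in each cell. It is determined at time $\tau$ and contained in $\mathcal C_\sigma$. We have shown that $\mathbb P(\mathcal B)\ge\frac18\mathrm e^{-0.47k-a}$. From (19)–(21),
$$\frac{\mathbb E_{\mathbb Q_\gamma}\widehat\ell^{\,2}}{\ell^2}\ge\frac{\mathrm e^{(\ln1024-4.94)k}}{256Mk}\ge\mathrm e^{1.95k}$$
for large $k$. Also $\ell\ge\mathbb P(\mathcal B)$ gives $\sqrt L\le23k$ for large $k$. Since $23/12<1.95$, part (a) follows.

### Part (b)

At stage $r$, choose $\varepsilon\le1/200$ as small as the earlier stages require, with $1/\varepsilon$ an integer. Choose an integer $\gamma=\gamma_r\ge r$ so large that the first term of (18), taken with $g_{r-1}$, is at most $\varepsilon$. Put $t_s=2^s\gamma$. For $1\le s\le1/\varepsilon$, let
$$\mathcal A_s=\{U_t\le\varepsilon/t_s\text{ for some }t\in(t_{s-1},t_s]\}.$$
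Then $\mathbb P(\mathcal A_s)\le\varepsilon/2$.

The events $\mathcal C_s=\mathcal A_s\setminus\bigcup_{i<s}\mathcal A_i$ are disjoint, so $\mathbb Q_\gamma(\mathcal C_s)\le\varepsilon$ for some $s$. For this $s$, set
$$f_r(u)=2t_s\,I_{\{u\le\varepsilon/t_s\}},$$
which has mean $2\varepsilon$. Require the later stages to have total mean at most $\varepsilon$. Then (18), with $g_{r-1}$, gives $\ell\le31\varepsilon<1/4$.

Let $\mathcal B$ be the event that $\tau\in(t_{s-1},t_s]$, that $U_\tau\le\varepsilon/t_s$, and that no $\mathcal A_i$ with $i<s$ occurs. It is determined at time $\tau$ and contained in $\mathcal C_s$.

At any time $t\le t_s$, a value $U_t\le\varepsilon/t_s$ lifts the walk to at least $2t_s-t\ge\gamma$. For $t>t_{s-1}$, the event that $\tau\ge t$ and no $\mathcal A_i$ with $i<s$ occurs is independent of $U_t$. It has probability at least $1-\ell-1/2$. Summing over $t\in(t_{s-1},t_s]$,
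$$\mathbb P(\mathcal B)\ge\frac{t_s}2\cdot\frac\varepsilon{t_s}\cdot\Big(\frac12-\ell\Big)\ge\frac\varepsilon8 .$$
By (19), $\mathbb E_{\mathbb Q_\gamma}\widehat\ell^{\,2}\ge\varepsilon/64\ge\ell/2000$. ∎
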